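# Growth of the Prior Sample Size for Priors on Continuous Distributions

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Under a Dirichlet prior with parameter $\alpha$, the Bayes estimate of a distribution function stays within $\alpha(\mathbb R)/n$ of the empirical distribution function. In this sense the prior is worth a fixed number of observations. Sethuraman and Tiwari [14] showed that sending this number to zero does not remove the prior information, because the prior then concentrates on point masses. We ask what is being assumed when the number is merely finite, and how small it can be if the unknown distribution is continuous or has a density.

For an arbitrary prior on the distributions on the line, let the prior sample size $M_n$ be $n$ times the expected Kolmogorov distance between the two estimates. We prove the following.

(i) Every prior with $M_n=O(\log n/(\log\log n)^5)$ is concentrated on discrete distributions. In particular, this holds whenever $M_n$ is bounded.

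(ii) There is a prior on Hölder continuous distribution functions with $M_n=O(\log n)$. No prior giving positive probability to such functions has $M_n$ of smaller order.

(iii) For a positive nondecreasing sequence $g_n$, a prior on densities with $M_n=O(g_n)$ exists if and only if $\sum (\log n)^2/(ng_n^2)<\infty$.

Thus the discreteness of the Dirichlet prior is forced by its finite prior sample size. Up to powers of $\log\log n$, continuity costs $\log n$ observations, at least for infinitely many $n$, and a density costs $(\log n)^{3/2}$.

AMS Classification Numbers: 62G05, 62C10, 60G09.

KEY WORDS: Prior sample size, non-informative priors, discreteness, Pólya trees.

**2. The prior sample size.** Let $P$ be a random probability measure on $\mathbb R$, with prior $\Pi$ and distribution function $F$. Given $P$, let $X_1,X_2,\dots$ be i.i.d. with distribution $P$. Write $F_n$ for the empirical distribution function and $\hat F_n(t)=E(F(t)\mid X_1,\dots,X_n)$ for the Bayes estimate. Define

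$$\nu_n(t)=n(\hat F_n(t)-F_n(t)),\qquad M_n=E\sup_t|\nu_n(t)|, \tag{2.1}$$

with $\nu_0=0$. The expectation is over both $P$ and the sample. Lower bounds on $M_n$ therefore also apply to the worst case over $P$ or over samples.

Since $E(\hat F_{n+1}(t)\mid X_1,\dots,X_n)=\hat F_n(t)=\operatorname{Prob}(X_{n+1}\le t\mid X_1,\dots,X_n)$, the sequence $\nu_n(t)$ is a martingale. Hence $M_n$ is nondecreasing. It vanishes identically exactly when $P$ is a random point mass, which is the limit found in [14].

For a Dirichlet prior, the formula for $\hat F_n$ in Ferguson [4] gives $M_n\le\alpha(\mathbb R)$, and $P$ is discrete (Blackwell [2]). Regazzini [12] and Lo [11] characterized this prior by the exact linear form of its predictive distributions.

For continuous distributions, Hill [7] proposed giving predictive probability $1/(n+1)$ to each interval cut out by the order statistics. This would make $M_n<1$. He showed that no countably additive prior on continuous distributions obeys the rule exactly; see also Lane and Sudderth [10] and Datta, Polson, Sokolov and Zantedeschi [3].

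Berti, Crimaldi, Pratelli and Rigo [1] studied the process $\nu_n$ and gave sufficient conditions for rates of convergence. Hjort [8] found the speed at which certain stick-breaking priors are forgotten. The lower bounds below assume no form for the prior or for its predictive rule.

Our method is to select, from the data, a point at which $F_n$ is biased as an estimate of $F$. Let the observations arrive at the times $T_1<T_2<\cdots$ of an independent Poisson process of rate one. For $-\infty\le t\le\infty$ and $s\ge0$, *acceleration to the right of $t$* replaces $T_i$ by $e^{-s}T_i$ whenever $X_i>t$.

Call a bounded statistic $W$ *regular with horizon $n$* if it depends only on the arrivals up to time $n$, changes under acceleration by at most a constant times $s$, and almost surely has a right derivative at $s=0$. Given points $t_1,\dots,t_k$, write $D_q$ for this derivative at $t=t_q$, and $D_0$ for the derivative at $t=-\infty$.

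LEMMA 2.1. Let $W_1,\dots,W_k\ge0$ be regular with horizon $n$, and let $\sum W_q\le1$. Then

$$\Big|E\sum_qD_qW_q\Big|\le M_{\lceil 2n\rceil}+2+E\sum_q|D_0W_q|. \tag{2.2}$$

PROOF. Let $N$ be the number of arrivals by time $n$, and $N_q$ the number of these that exceed $t_q$. Given $P$, acceleration multiplies the Poisson intensity to the right of $t_q$ by $e^s$. Differentiating the likelihood ratio at $s=0$ gives

$$E(D_qW_q\mid P)=E\big(W_q\{N_q-n(1-F(t_q))\}\mid P\big),$$

$$E(D_0W_q\mid P)=E\big(W_q(N-n)\mid P\big).$$

Therefore

$$E\{D_qW_q-(1-F(t_q))D_0W_q\}=E\{W_qN(F(t_q)-F_N(t_q))\}=E\{W_q\nu_N(t_q)\}.$$

Sum over $q$ and use $EM_N\le M_{\lceil 2n\rceil}+E(N;N>2n)\le M_{\lceil 2n\rceil}+2$. $\square$

In sections 3 and 4 we construct weights $W_q$ that collect some bias from each of about $\log n$ scales. The idea of accumulating such contributions in a product comes from Halász's proof [6] of Schmidt's theorem [13] on irregularities of distribution. Section 5 gives the upper bounds. The letters $c$ and $C$ denote positive constants that may change from line to line.

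**3. Priors on continuous distributions.** An arbitrary continuous $F$ need not be regular on any fixed system of intervals, so the scales must be taken from the sample. We first show that any slowing in the rate at which new cells of a partition are discovered requires a large prior sample size.

Let $-\infty=t_0<t_1<\dots<t_k=\infty$, and call $(t_{j-1},t_j]$ the $j$th cell. Let $K(u)$ be the number of cells that have received an observation by time $e^u$.

LEMMA 3.1. There are absolute constants $c,C,L_0$ such that, for every prior, every partition, $L\ge L_0$ and $L^{-1/4}\le\delta\le\gamma\le1$,

$$M_{\lceil 2e^{L+1}\rceil}\ge \frac{c\,\delta^2L}{\log L}\operatorname{Prob}(G)-C, \tag{3.1}$$

where $G=\{K(L/2+1)\ge e^{(\gamma+5\delta)L/2},\ K(L+1)\le e^{\gamma L}\}$.

PROOF. *Step 1. The weights.* Let $\tau_j$ be the time of the first arrival in cell $j$, and let $y_j=\max(0,\log\tau_j)$. Almost surely no $\log\tau_j$ equals $0$, $L$ or $L+1$, and the finite ones are distinct. Put

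$$w_j=(e^{-\gamma y_j}-e^{-\gamma L})_+,\qquad Z=\sum_jw_j,\qquad \kappa=e^{-\gamma L}\sum_j\min\{1,(L+1-y_j)_+\}.$$

Thus $e^{-\gamma L}K(L)\le\kappa\le e^{-\gamma L}K(L+1)$. Write $w(I)$ for the total weight of a set $I$ of indices. Write $w[p,q]$ for the weight of the indices between $p$ and $q$ inclusive, in either order.

A *gap* at time $u\in[0,L)$ is a maximal run of consecutive indices with $y_j>u$. For $0\le u<y_q<L$, let $I$ and $J$ be the parts of the gap containing $q$ that lie strictly to the left and right of $q$. Put

$$l(u)=\log(e^{-\gamma y_q}+w(I)),\qquad r(u)=\log(e^{-\gamma y_q}+w(J)),\qquad Y(u)=r(u)-l(u).$$

Let $B=4\log L$, and let $h$ be truncation to $[-B,B]$. Set $\varepsilon=\delta/(100B)$, $a=\delta L/100$ and $\Lambda=e^{\delta L}(1+\kappa)$. Define

$$A_q=\int_0^{y_q}h(Y(u))\,du,\qquad W_q=\frac{w_qe^{\varepsilon A_q}}{\Lambda+\sum_jw_je^{\varepsilon A_j}}, \tag{3.2}$$

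where terms with $w_j=0$ are zero. Then $|\varepsilon A_q|\le a$. The $W_q$ are Lipschitz functions of the variables $\min(y_j,L+1)$ and are regular with horizon $e^{L+1}$. They and their derivatives vanish when $Z=0$, so assume $Z>0$.

*Step 2. Derivatives of $A_q$.* Let $0<y_q<L$. The step function $Y$ jumps only at times $y_j$, downward if $j>q$ and upward if $j<q$. Let $\Delta_j$ be the jump of $h(Y)$ at $y_j$, taken as zero if there is none in $(0,y_q)$. The derivative $D_p$ moves the times $y_j>0$ with $j>p$ earlier at unit speed. Hence

$$D_pA_q=\sum_{j>p}\Delta_j-1_{\{q>p\}}h(Y(y_q-))+\int_0^{y_q}\theta(u)\dot Y(u)\,du. \tag{3.3}$$

Here $0\le\theta\le1$, and $\dot Y$ is the derivative of $Y$ with $I$ and $J$ held fixed.

For $j>p$ with $0<y_j<L$ we have $D_pw_j=\gamma w_j+\gamma e^{-\gamma L}$. Ignore the second term for the moment. The derivatives of $r$ and $l$ are then $\gamma$ times the fractions of $e^r$ and $e^l$ carried by indices exceeding $p$. If $p<q$ the first fraction is one, and if $p\ge q$ the second is zero. So this part of $\dot Y$ lies in $[0,\gamma]$, and it vanishes when $p=0$.

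The ignored terms contribute to (3.3) at most

$$e_q=e^{-\gamma L}\int_0^{y_q}\big(e^{-l(u)}\#\{j\in I:y_j<L\}+e^{-r(u)}\#\{j\in J:y_j<L\}\big)\,du$$

in absolute value. With $H=\log(1+Ze^{\gamma L})$,

$$\sum_qw_qe_q\le Le^{-\gamma L}\sum_{j:\,y_j<L}\ \sum_{q\ne j}\frac{w_q}{e^{-\gamma L}+w[q,j]}\le2L\kappa H. \tag{3.4}$$

For $p<q$, the first two terms of (3.3) add up to $-h(Y(0))-\sum_{j\le p}\Delta_j$. In particular,

$$|D_0A_q|\le B+e_q. \tag{3.5}$$

Now let $p\ge1$ and $w_p>0$. If $p<q$, then $e^l\ge e^{-\gamma L}+w[p,q]$ after every jump with $j<p$, while always $e^l\le e^{-\gamma L}+Z$. These jumps thus add up to at most $\log(Z/w[p,q])$, and $\Delta_p\le2B$. If $p\ge q$, the same argument applies to $r$ and the jumps with $j>p$. In both cases

$$D_pA_q\ge-\log(Z/w[p,q])-3B-e_q. \tag{3.6}$$

If $y_q=0$, all derivatives of $A_q$ vanish and (3.5) and (3.6) still hold.

*Step 3. The case $p=q$.* Lay intervals of lengths $w_1,\dots,w_k$ side by side on $[0,Z]$, so that each gap becomes an interval. For real $x$, let $\mathcal Z_x$ consist of $0$, $Z$, the endpoints of the intervals with $y_j=0$, and the endpoints of all gaps, at all times, of length at least $e^x/2$.

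Call the level $x$ *bad* for $z\in[0,Z]$ if $z$ is within $e^{x-B}$ of $\mathcal Z_x$. Let $\Gamma(z)$ be the Lebesgue measure of the bad levels in $[-\gamma L,\log Z]$. We claim that if $w_q>0$ and $z$ lies in the $q$th interval, then

$$D_qA_q\le-\log Z+2B+2\Gamma(z)+e_q. \tag{3.7}$$

At time $u<y_q$, the left and right endpoints of the gap containing $q$ are within $e^{l(u)}$ and $e^{r(u)}$ of $z$. The length of this gap is at least $\max(e^{l(u)},e^{r(u)})-e^{-\gamma y_q}$.

Take $x\in(-\gamma y_q+B,\ \log Z-B)$ such that neither $x$ nor $x+B$ is bad. Note that $w_q\le e^{-\gamma y_q}\le e^{x-B}$. Three facts follow.

- $y_q>0$, since otherwise $x$ would be bad.
- $r(0)>x$. Otherwise the right endpoint of the gap at time $0$ would make $x+B$ bad.
- $r(y_q-)\le x$. Otherwise $J$ would become, at time $y_q$, a gap of length at least $e^x/2$ with an endpoint within $w_q$ of $z$, making $x$ bad.

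So $r(u-)>x\ge r(u)$ for some $u\in(0,y_q)$, and $l$ does not jump at $u$. If $l(u)\le x-B$, the left endpoint of the gap just before $u$ makes $x$ bad. If $l(u)\ge x+B$, the right endpoint of the gap at $u$ makes $x+B$ bad. Hence $|x-l(u)|<B$.

For $j>q$, the quantity $-\Delta_j$ is exactly the measure of the levels $x$ crossed by $r$ at time $y_j$ for which $|x-l(y_j)|<B$. Consequently

$$-\sum_{j>q}\Delta_j\ge\log Z+\gamma y_q-2B-2\Gamma(z),$$

where the sum is empty if $y_q=0$. The integral in (3.3) is at most $\gamma y_q+e_q$. This proves (3.7).

*Step 4. Bad levels are few.* Let $R$ be the largest number of distinct gaps containing any one index, plus $K(0)+1$. A gap of length at least $e^x/2$ with an endpoint in $[z,z+e^x]$ contains one of $z$, $z+e^x/2$, $z+e^x$. Each point lies in at most $2R$ gaps of positive length. So an interval of length $e^x$ contains at most $CR$ points of $\mathcal Z_x$.

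Within an interval of length $\lambda\ge e^x$, the points for which $x$ is bad are therefore covered by at most $CR\lambda e^{-x}$ intervals of length $2e^{x-B}$. Apply this repeatedly to $m$ decreasing levels, all at most $\log Z$ and at least $B$ apart. The points for which all $m$ are bad have measure at most $Z(CRe^{-B})^m$.

For $0\le s<B$, let $N_s(z)$ count the bad levels of the form $\log Z-s-iB\ge-\gamma L$, $i=0,1,\dots$. There are at most $H+1$ levels of this form. Expanding $e^{BN_s/2}$ over subsets of them gives

$$\frac1Z\int_0^Ze^{BN_s(z)/2}dz\le(1+CRe^{-B/2})^{H+1}\le e^Q,\qquad Q=\frac{CR(H+1)}{L^2}.$$

Since $\Gamma$ is the average of $BN_s$ over $s$, Jensen's inequality yields

$$\frac1Z\int_0^Ze^{\Gamma(z)/2}dz\le e^Q. \tag{3.8}$$

To bound $R$, write $X_i=F^{-1}(U_i)$ with independent uniform $U_i$. Each $U_i$ splits a spacing of its predecessors into two spacings of the next generation. Whenever the gap containing $j$ shrinks, the spacing containing $F(t_{j-1})$ is split.

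Given the earlier ranks, $U_i$ is equally likely to fall in each of the $i$ spacings. After $N$ points, the expected sum of $2^{\text{generation}}$ over the spacings is thus $\prod_{i\le N}(1+3/i)\le(N+1)^3$. Taking $N$ to be the number of arrivals by time $e^L$ gives $ER^2\le CL^2$. Also $H\le L+\log(1+N)$. Hence

$$EH^2\le CL^2,\qquad EQ\le C. \tag{3.9}$$

*Step 5. Application of Lemma 2.1.* We have $D_qw_q=0$, $D_qw_j\ge0$ and $D_q\Lambda\ge0$. Therefore

$$\sum_qD_qW_q\le\varepsilon\sum_qW_qD_qA_q-\varepsilon\sum_{q,j}W_qW_jD_qA_j.$$

Put $S=\sum W_q$. Let $\zeta,\zeta'$ be independent points of $[0,Z]$ with density $W_q/(Sw_q)$ on the $q$th interval, and let $\langle\cdot\rangle$ denote the average over them. This density is at most $e^{2a}/Z$. By Jensen's inequality and (3.8),

$$\langle\Gamma(\zeta)\rangle\le4a+2Q,\qquad \Big\langle\log\frac Z{|\zeta-\zeta'|}\Big\rangle\le2\log\Big\langle\Big(\frac Z{|\zeta-\zeta'|}\Big)^{1/2}\Big\rangle\le4a+3.$$

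If $\zeta$ and $\zeta'$ lie in intervals $q$ and $j$, then $w[q,j]\ge|\zeta-\zeta'|$. So (3.6) and (3.7) give

$$\sum_qD_qW_q\le\varepsilon S(-\log Z+12a+5B+3+4Q)+2\varepsilon\sum_qW_qe_q.$$

For large $L$ we have $12a+5B+3\le\delta L/4$. Since $S\le Ze^{a-\delta L}$, we have $S(\delta L/2-\log Z)\le1$. By (3.4), $\sum W_qe_q\le2LHe^{a-\delta L}$, which has bounded expectation. With (3.9), these facts give

$$E\sum_qD_qW_q\le-\tfrac14\varepsilon\delta L\,ES+C. \tag{3.10}$$

Next, (3.2), (3.5) and the bound $D_0w_j\le w_j+e^{-\gamma L}1_{\{y_j<L\}}$ give

$$\sum_q|D_0W_q|\le C+2\sum_qW_qe_q+\frac{K(L+1)-K(L)}{1+K(L)}.$$

Given $P$, the last numerator is at most the number of cells hit during $(e^L,e^{L+1}]$. This number is independent of $K(L)$ and has mean at most $2E(K(L)\mid P)$. Also $E(1+K)^{-1}=\int_0^1Ex^K\,dx\le1/EK$ for a sum $K$ of independent indicators. Hence $E\sum|D_0W_q|\le C$.

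Finally, on $G$ we have $\kappa\le1$ and $Z\ge e^{5\delta L/2}(e^{-1}-e^{-\gamma L/2})\ge e^{2\delta L}$, so that $S\ge1/2$. Now (3.1) follows from (3.10) and (2.2). $\square$

THEOREM 3.2. Let $K_n$ be the number of distinct values among $X_1,\dots,X_n$. If $\limsup\log K_n/\log n>0$ with positive probability, then

$$\limsup_{n\to\infty}\frac{M_n(\log\log n)^5}{\log n}=\infty. \tag{3.11}$$

In particular, (3.11) holds for every prior that is not concentrated on discrete distributions.

PROOF. Let $K^*(u)$ be the number of distinct values seen by time $e^u$. There are $\sigma,\rho\in(0,1)$ such that, with probability greater than $\rho$, $\log K^*(2^i+1)\ge\sigma2^i$ for infinitely many $i$. Put $\delta_i=i^{-5/4}$. Take any large $i_0$, with $\sum_{i\ge i_0}\delta_i<\min(\sigma/20,\rho/2)$.

A sufficiently fine finite partition separates the distinct values seen by a given time with probability as close to one as we wish. So there is a partition for which

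$$s_i=2^{-i}\log\max\{1,K(2^i+1)\}$$

is at least $\sigma$ for some $i\ge i_0$, on an event of probability greater than $\rho$. Because the partition is finite, $s_i\to0$.

On this event, every $\gamma\in(\sigma/2,\sigma)$ satisfies $s_{i+1}\le\gamma<s_i$ for some $i\ge i_0$. All these $\gamma$, except a set of measure at most $\sigma/4$, satisfy

$$s_{i+1}\le\gamma\le s_i-5\delta_i \tag{3.12}$$

for some $i\ge i_0$. By Fubini's theorem there is a fixed $\gamma$ for which the probabilities of the events (3.12), $i\ge i_0$, add up to at least $\rho/2$. For some $i\ge i_0$, the event therefore has probability at least $\delta_i$.

This is the event $G$ of Lemma 3.1 with $L=2^{i+1}$ and $\delta=\delta_i$. For $n=\lceil2e^{L+1}\rceil$ we obtain

$$M_n\ge c\,\frac{\log n}{(\log\log n)^{19/4}}-C.$$

Since $i_0$ was arbitrary, (3.11) follows. For the last assertion, the observations from the continuous part of $P$ are all distinct, so $\liminf K_n/n$ is at least the mass of that part. $\square$

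For Hölder continuous $F$, fixed intervals can be used and the iterated logarithm disappears. The following notation will also serve in section 4.

Fix an integer $b$. The *nodes* of level $\ell$ are the intervals $((j-1)b^{-\ell},jb^{-\ell}]$ in $(0,1]$. A node $v$ has children $v1,\dots,vb$ from left to right, and the passage from $v$ to $vi$ is the *step* $(v,i)$. For a large integer $L$, put $m=b^{4L}$ and $n=b^{7L}$. For an interval $I$, let $\tau_I$ be the time of the $m$th arrival in $I$, and let $y_I=\log\min(\tau_I,n)$.

Under acceleration to the right of $t$, the derivative of $y_I$ lies in $[-1,0]$. It is $0$ if $I\subset(-\infty,t]$, and it is $-1$ if $I\subset(t,\infty)$ and $\tau_I<n$.

Given $P$, the variable $\tau_IP(I)$ is gamma with parameter $m$. By Chebyshev's inequality, with probability tending to one uniformly in $P$,

$$|\log(\tau_IP(I)/m)|\le L^{-2} \tag{3.13}$$

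holds for every $I$ of positive mass that is a union of consecutive children of a node of level less than $2L$. Once a final level has been chosen, its nodes are called *leaves*, and $t_q$ is the right endpoint of leaf $q$.

THEOREM 3.3. If $F$ is Hölder continuous with positive probability, then $\liminf M_n/\log n>0$.

PROOF. After a translation, there are $\beta,\rho\in(0,1)$ and $C$ such that, with positive probability,

$$P((0,1])\ge\rho\quad\text{and}\quad P(I)\le C|I|^\beta\ \text{ for all intervals } I. \tag{3.14}$$

Choose $b$ with $b^{\beta/4}\ge4$. Put $B=12\beta^{-1}\log b$, and define $\varepsilon$ by $e^{2\varepsilon(B+1)}=b^{\beta^2/16}$. Take the leaves at level $L$.

For a step $(v,i)$, let $I$ and $J$ be the parts of $v$ to the left and right of $vi$, and put

$$a(v,i)=\min(y_I,y_v+B+1)-\min(y_J,y_v+B+1).$$

Since $y_I,y_J\ge y_v$, we have $|a|\le B+1$. Let $A_q$ be the sum of $a$ over the steps leading to $q$, and set

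$$w_q=(e^{-y_q}-e^{B+2}/n)_+,\qquad W_q=\frac{w_qe^{\varepsilon A_q}}{b^{-5L}+\sum_jw_je^{\varepsilon A_j}}.$$

On a path to a leaf of positive weight, the truncation at $n$ does not affect $a(v,i)$. For such a step, $D_qa(v,i)$ is zero if $q\not\subset v$, is nonnegative if $q\subset vi$, and is always at most one in absolute value. Also $D_0a(v,i)=0$.

The derivatives of $w_j$ are at most $w_j+e^{B+2}/n$, so they contribute a bounded amount to each sum in (2.2). Hence $\sum|D_0W_q|\le C$ and

$$\sum_qD_qW_q\ge\varepsilon\sum_{q,j}W_qW_j(D_qA_q-D_qA_j)-C. \tag{3.15}$$

Steps common to $q$ and $j$ cancel, so $D_qA_q-D_qA_j\ge-1$ always.

Now suppose that (3.13) and (3.14) hold and $L$ is large. Then $\sum W_q\ge1/2$ and $W_q\le Cb^{\beta^2L/16}P(q)$. Moreover, $w_q>0$ implies $P(q)\ge b^{-3L}$.

Call a step *balanced* if $P(I),P(J)\ge e^{-B}P(v)$, and *light* if $P(vi)<e^{-B}P(v)$. A balanced step leading to a leaf $q$ of positive weight has $D_qa(v,i)=1$. Such a leaf has at most $\beta L/4$ light steps. At each node, at most two steps are neither balanced nor light.

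The number of leaves of positive weight with fewer than $\beta L/4$ balanced steps is therefore at most $4^Lb^{\beta L/2}\le b^{3\beta L/4}$. By (3.14), their total $W$-mass tends to zero. So does the largest $W$-mass of a node of level $\lfloor\beta L/8\rfloor$.

Thus $D_qA_q-D_qA_j\ge\beta L/8-1$ for pairs of total weight at least $1/4-o(1)$. By (3.15) and Lemma 2.1, $M_{2n}\ge cL$ for all large $L$. The monotonicity of $M_n$ completes the proof. $\square$

Theorem 3.2 shows that a bounded prior sample size expresses very strong information. It asserts with certainty that $P$ is discrete, and even that $K_n$ grows more slowly than every power of $n$. It also makes Hill's impossibility theorem quantitative. Under any prior on continuous distributions, the Bayes estimate departs from his rule by more than $\log n/(n(\log\log n)^5)$ in expected Kolmogorov distance for infinitely many $n$.

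**4. Priors on densities.** A density makes neighboring small intervals of equal length nearly equally probable. This permits weights that are much more sensitive to acceleration.

THEOREM 4.1. If $P$ has a nonzero absolutely continuous part with positive probability, then

$$\sum_{n\ge2}\frac{(\log n)^2}{nM_n^2}<\infty. \tag{4.1}$$

In particular, $M_n/(\log n)^{3/2}\to\infty$.

PROOF. After a translation, the absolutely continuous part charges $(0,1]$ with positive probability. Take $b=16$ and $\varepsilon=1/100$. If $x$ lies in the node $v$ of level $\ell$, let $f_\ell(x)=b^\ell P(v)$ and $p_i(x)=P(vi)/P(v)$. Let $\omega_\ell(x)$ be the range of the $b$ numbers $\log P(vi)$, taken to be infinite if some child has mass zero. We have

$$\int_0^1\big(\sqrt{f_\ell}-\sqrt{f_{\ell+1}}\big)dx=\frac1{2b}\int_0^1\sqrt{f_\ell}\,\sum_i\big(1-\sqrt{bp_i}\big)^2dx,$$

and the left sides add up to at most one. Also $f_\ell$ converges almost everywhere to the density of the absolutely continuous part.

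It follows that there are $\ell_0$ and a set $\Omega$ of pairs $(P,x)$, of $\Pi\times$Lebesgue measure $4\rho>0$, on which

$$f_\ell\ge1/\ell_0\ \ (\ell\ge\ell_0),\qquad \sum_{\ell\ge\ell_0}\omega_\ell^2\le1.$$

For $L=2^r\ge\ell_0$, define

$$\eta_r=\frac1L+\int_\Omega\sum_{\ell=L}^{2L-1}\omega_\ell^2,\qquad \sigma=\frac4\varepsilon\Big(\frac{\eta_r}{2\rho L}\Big)^{1/2}.$$

Then $\sum\eta_r<\infty$, $\sigma\ge1/L$ and $\sigma\to0$. By the Markov and Cauchy–Schwarz inequalities,

$$\sum_{\ell=L}^{2L-1}\omega_\ell(x)\le\varepsilon\sigma L/4 \tag{4.2}$$

on a subset of $\Omega$ of measure at least $2\rho$. With prior probability at least $\rho$, the section of this subset at $P$ has length at least $\rho$. Let $G$ be the event that this happens and that (3.13) holds. For large $L$, $\operatorname{Prob}(G)\ge\rho/2$.

Take the leaves at level $2L$, and use only the $L$ steps $(v,i)$ with $v$ at levels $L,\dots,2L-1$. Let $\operatorname{osc}$ denote the range of a set of numbers, zero for the empty set. Define

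$$\chi(v)=\min\{1,(\log n-1-\max_iy_{vi})_+\},$$

$$\phi(v,i)=\Big(1-\frac{\operatorname{osc}_{j<i}y_{vj}+\operatorname{osc}_{j>i}y_{vj}}\sigma\Big)_+,$$

and let $a(v)$ be $(y_{v1}-y_{vb})/(3\sigma)$ truncated to $[-1,1]$. Summing over the steps leading to $q$, put

$$\Phi_q=\sum\chi(v)\phi(v,i),\qquad A_q=\Phi_q+\varepsilon\sum\chi(v)a(v),\qquad W_q=\frac{e^{A_q}}{\sum_je^{A_j}}.$$

The derivatives of $\chi$ are at most one in absolute value. Where $\chi(v)>0$, no $y_{vi}$ is truncated, and the following hold.

- The derivatives of $a(v)$ and $\phi(v,i)$ vanish under $D_0$, and under $D_q$ if $q\not\subset v$.
- Always $D_qa(v)\ge0$ and $|D_q\phi(v,i)|\le2/\sigma$.
- If $q\subset vi$, then $D_q\phi(v,i)=0$. If in addition $1<i<b$ and $|y_{v1}-y_{vb}|<3\sigma$, then $D_qa(v)=1/(3\sigma)$.

In particular, $\sum|D_0W_q|\le4L$.

Call $(v,i)$ *exceptional* if $i\in\{1,b\}$, or if $\phi(v,i)>0$ and $|y_{v1}-y_{vb}|\ge3\sigma$. If $\phi(v,i)$ and $\phi(v,i')$ are both positive with $i'\ge i+2$, then $|y_{v1}-y_{vb}|<2\sigma$. So at most four of the sixteen steps at a node are exceptional.

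Let $U_q$ be the number of exceptional steps leading to $q$. Let $V_{qj}$ be the number of nodes at the levels in use that contain both $q$ and $j$. The terms in $a$ from common nodes cancel in $D_qA_q-D_qA_j$, so

$$D_qA_q-D_qA_j\ge\frac\varepsilon{3\sigma}(\Phi_q-U_q-V_{qj})_+-\frac2\sigma-4L. \tag{4.3}$$

Let $\langle\cdot\rangle$ denote the average over independent leaves $q,j$ with distribution $W$. The average of the left side of (4.3) is $\sum D_qW_q$.

Suppose $G$ occurs, and let $(P,x)\in\Omega$ satisfy (4.2). All children of the nodes in use above $x$ have mass at least $b^{-2L}/(e\ell_0)$. Hence $\chi=1$ along this path when $L$ is large. By (3.13) and (4.2), the leaf $q$ containing $x$ has

$$L-\Phi_q\le\varepsilon L/2+4\le\varepsilon L.$$

Therefore $b^{-2L}\sum e^{A_q}\ge\rho e^{(1-2\varepsilon)L}$.

Let $d=\sum W_q\log(b^{2L}W_q)$ be the relative entropy of $W$ with respect to the uniform distribution on leaves. Then

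$$0\le d=\langle A_q\rangle-\log\Big(b^{-2L}\sum e^{A_q}\Big)\le\langle\Phi_q\rangle-(1-4\varepsilon)L\le4\varepsilon L.$$

For uniform independent leaves, $e^{U_q}$ has mean at most $(1+(e-1)/4)^L\le e^{L/2}$, and $e^{V_{qj}}$ has mean at most $2$. Jensen's inequality gives $\langle U_q\rangle\le d+L/2$ and $\langle V_{qj}\rangle\le2d+1$. On $G$ we thus have

$$\langle\Phi_q-U_q-V_{qj}\rangle\ge(\tfrac12-12\varepsilon)L-1\ge L/4.$$

Since $\sigma\to0$, (4.3) and Lemma 2.1 give $M_{2n}\ge cL/\sigma$ for all large $r$. Now $2n\le\exp(2^{r+5})$, so

$$8^r\big/M^2_{\lceil\exp(2^{r+5})\rceil}\le C\eta_r.$$

The right side is summable. Because $M_n$ is nondecreasing, summability of the left side is equivalent to (4.1), and it implies $M_n/(\log n)^{3/2}\to\infty$. $\square$

**5. Priors attaining the bounds.** Consider the Pólya tree prior on $(0,1]$ (Kraft [9], Ferguson [5]). Each dyadic interval $v$ of level $j-1$ passes a fraction $\theta_v$ of its mass to its right half $v^+$ and the rest to its left half $v^-$. The $\theta_v$ are independent, with $\theta_v$ distributed as Beta$(a_j,a_j)$. We also write $a_v$ for $a_j$.

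LEMMA 5.1. If $1\le a_1\le a_2\le\cdots$, $n\ge2$ and $\ell=\lceil5\log n\rceil$, then $M_n\le1+2\ell\sqrt{a_\ell}$.

PROOF. Let $t$ be a multiple of $2^{-\ell}$, and put

$$\kappa_v=P((t,1]\mid v^+)-P((t,1]\mid v^-).$$

Then $0\le\kappa_v\le1$, and $\kappa_v=0$ unless $t$ is interior to $v$. Let $N(v)$ count the observations in $v$. Expanding the indicator of $(t,1]$ in martingale differences under $P$ gives

$$n(F(t)-F_n(t))=\sum_v\kappa_v\{N(v^+)-N(v)\theta_v\}.$$

Under the posterior, the $\theta_v$ are independent Beta$(a_v+N(v^+),a_v+N(v^-))$ variables, and $\kappa_v$ involves only splits below $v$. Therefore

$$\nu_n(t)=E\Big(\sum_v\kappa_va_v(2\theta_v-1)\ \Big|\ X_1,\dots,X_n\Big). \tag{5.1}$$

Let $\xi_v=\sqrt{a_v}\,|2\theta_v-1|$. Under the prior, $E\xi_v^{2j}\le1\cdot3\cdots(2j-1)/2^j$, so $Ee^{\xi_v}\le2e^{1/4}$. The largest sum of the $\xi_v$ along a path of length $\ell$ thus has expectation at most $\log\{2^\ell(2e^{1/4})^\ell\}\le2\ell$. By (5.1), the maximum of $|\nu_n|$ over the multiples of $2^{-\ell}$ has expectation at most $2\ell\sqrt{a_\ell}$.

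By the monotonicity of $\hat F_n$ and $F_n$, passing to all $t$ adds at most $nE\max P(v)$, the maximum being over level $\ell$. At this level

$$E\sum_vP(v)^2=\prod_{j\le\ell}\frac{a_j+1}{2a_j+1}\le(2/3)^\ell. \tag{5.2}$$

The added term is therefore at most $n(2/3)^{\ell/2}\le1$. $\square$

THEOREM 5.2. (a) There is a prior concentrated on Hölder continuous distribution functions for which $M_n$ is of exact order $\log n$.

(b) Let $g_n$ be positive and nondecreasing. There is a prior concentrated on absolutely continuous distributions with $M_n=O(g_n)$ if and only if

$$\sum_{n\ge2}\frac{(\log n)^2}{ng_n^2}<\infty. \tag{5.3}$$

PROOF. (a) Take $a_j=1$. By (5.2) and the Borel–Cantelli lemma, almost surely $P(v)\le(3/4)^{\ell/2}$ for all intervals $v$ of all large levels $\ell$. So $F$ is Hölder continuous. Apply Lemma 5.1 and Theorem 3.3.

(b) Necessity follows from Theorem 4.1. Conversely, let $h_r$ be the value of $g_n$ at $n=\lceil\exp(2^r)\rceil$. Condition (5.3) is equivalent to $\sum8^r/h_r^2<\infty$, and it implies $g_n/\log n\to\infty$. Define the nondecreasing sequence $a_j$ by

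$$\sqrt{a_j}=\max\Big(1,\ \inf\{g_n/\log n:\ n\ge3,\ \lceil5\log n\rceil\ge j\}\Big).$$

Lemma 5.1 gives $M_n=O(g_n)$. Grouping the values of $n$ according to $2^r\le\log n<2^{r+1}$, we find

$$\sum_j\frac1{a_j}\le\sum_{r\ge0}\ \sum_{j\le11\cdot2^r}\frac{4^{r+1}}{h_r^2}<\infty.$$

By the identity in (5.2), the dyadic density martingale of $P$ is then bounded in $L^2(\Pi\times\text{Lebesgue})$. Hence $P$ is almost surely absolutely continuous, as in Kraft [9]. $\square$

For example, a prior on densities can have $M_n=O((\log n)^{3/2}(\log\log n)^p)$ exactly when $p>1/2$. The rates for Hölder continuous distribution functions and for densities are thus sharp. For arbitrary continuous distributions, Theorems 3.2 and 5.2(a) show that the least possible value of $\limsup\log M_n/\log\log n$ is one. They do not determine the best power of $\log\log n$ in (3.11).
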